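# THE MULTIPLIER RULE AT A SMOOTH MINIMUM OF A MULTIPLE INTEGRAL: ANALYTIC VERSUS SMOOTH SIDE CONDITIONS

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper concerns the problem of Lagrange in several independent variables. A multiple integral is to be minimized among the solutions of a system of partial differential equations, and the question is whether a minimizing function must satisfy the Euler equations with multipliers. For simple integrals it must, under the usual rank condition on the side conditions [1].

Goldstine [7] proved a multiplier rule in Banach spaces with no assumption on the range of the linearized side condition. For partial differential equations this range is commonly not closed. His rule is then satisfied by a functional which vanishes on the range, exists whether or not there is a minimum, and need not be given by a function. Special classes of double integrals were treated by Coral [4] and Graves [8]; see also [6, Chapter 2].

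The difficulty is to produce exact solutions with which the minimizing function can be compared. Gromov's form of the Nash theorem [9, §2.3] supplies them when the linearized equations have a differential right inverse throughout an open set of jets. Stronger conditions of this kind are used in [3], and linear operators without complex characteristics are inverted in [12]. The general rule of [2] concerns a notion of stationarity, within the jet formalism, which calls for no existence theorem.

We assume the rank condition and consider a minimizing function of class $C^\infty$. Neither it nor the integrand need be analytic or generic, and the side conditions need not be elliptic or hyperbolic. The results are these.

1. For double integrals with **analytic** side conditions, the multiplier rule holds near every point of a dense open set (Theorem 6.1).
2. In any number of variables, again with analytic side conditions, the rule holds with a unique smooth multiplier on the set of normal points, together with the condition of Clebsch (Theorems 5.1 and 5.2). Normality is required of the minimizing function alone. At the remaining points of a dense open set the rule holds with formal power series as multipliers (Corollary 5.1). In three or more variables we do not prove that these series can be replaced by functions.
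3. For side conditions of class $C^\infty$ the rule is **false**, already for double integrals. It can fail on every open set at a strict absolute minimum which is normal everywhere (Theorem 7.1).

Sections 1 and 2 contain the definitions. In Sections 3 and 4 we start from an analytic solution in the middle of a thin lens and continue it outward through infinitely many layers, until it merges with the given smooth solution. Section 5 derives the necessary conditions, Section 6 treats the abnormal points of double integrals, and Section 7 gives the counterexample. The construction borrows Holmgren's lens, Moser's analytic smoothing [17], the successive control intervals of Lebeau and Robbiano [14], and the correction of a cutoff by a differential right inverse [9], [5].

## 1. Formulation of the problem

Let $\Omega$ be open in $\mathbf R^n$, $n\ge2$, and let $d\ge1$. For $y:\Omega\to\mathbf R^p$ the jet $j^dy(z)$ consists of $z$ and the derivatives $y_\alpha=\partial^\alpha y(z)$, $|\alpha|\le d$. Let $F$ and $g$ be $C^\infty$ functions on an open set of jets, with values in $\mathbf R^m$ and $\mathbf R$. Write $F[y]=F(j^dy)$, and fix a $C^\infty$ solution $\bar y$ of

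$$F[y]=0. \tag{1.1}$$

Fix also an integer $k\ge d$. A solution $y$ of class $C^k$ is *admissible* if $y-\bar y$ has compact support in $\Omega$. We call $\bar y$ *minimizing* if

$$G(y)=\int_\Omega (g[y]-g[\bar y])\,dz\ge0$$

for all admissible $y$ with $\|y-\bar y\|_{C^k}$ sufficiently small. The larger $k$ is, the weaker this hypothesis becomes.

Let $P_y$ be the linearization of $F$ at $y$, and put $P=P_{\bar y}$. Throughout we assume the *rank condition*: for each $z\in\Omega$ there is a real covector $\xi$ for which

$$\sigma(z,\xi)=\sum_{|\alpha|=d}F_{y_\alpha}(j^d\bar y(z))\,\xi^\alpha\quad\text{has rank }m. \tag{1.2}$$

Let $E$ be the Euler expression of $g$ along $\bar y$, and let an asterisk denote the formal adjoint. The *multiplier rule* holds on an open set if there are a constant $l$ and a function $\lambda$ of class $C^k$, nowhere both zero, such that

$$lE+P^*\lambda=0. \tag{1.3}$$

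## 2. Normal points

A point of $\Omega$ is *normal* if near it there is a linear differential operator $S$, with $C^\infty$ coefficients, such that

$$PS=I. \tag{2.1}$$

Then $S^*P^*=I$, so the equation $P^*\lambda=0$ has no nonzero solution there, even in formal power series. The converse holds generically.

**LEMMA 2.1.** *Every nonempty open set without normal points contains a nonempty open set at each point of which $P^*\lambda=0$ has a nonzero formal power series solution.*

Rank the derivatives $\partial^\alpha\lambda_i$ by $|\alpha|$, then lexicographically by $\alpha$, then by $i$. For an open set $\omega$, let $\mathcal M(\omega)$ consist of the rows $XP^*$, where $X$ is a row of operators with coefficients in $C^\infty(\omega)$. Call a derivative *principal* if it is the highest term, with coefficient 1, of a member of $\mathcal M(\omega)$, and *parametric* otherwise. The set of principal derivatives is closed under differentiation and grows as $\omega$ shrinks. By Dickson's lemma we may choose $\omega$ so that it can grow no further.

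By successive subtraction, every row of $m$ operators is congruent modulo $\mathcal M(\omega)$ to one involving only parametric derivatives. This reduced form is unique. Indeed, a nonzero reduced member of $\mathcal M(\omega)$ could be divided by its highest coefficient on a smaller open set, and would give a new principal derivative.

If there were no parametric derivative, we should have $TP^*=I$ for some $T$, and the points of $\omega$ would be normal. So choose a parametric derivative and a point $z\in\omega$. Define $\partial^\alpha\lambda_i(z)$ to be the coefficient, at $z$, of the chosen derivative in the reduced form of $\partial^\alpha\lambda_i$. The resulting series is not zero, and every member of $\mathcal M(\omega)$ annihilates it at $z$. This proves the lemma.

Normality does not pass to neighboring solutions. The zero solution of $u_t+w+ww_x=0$ is normal, while for each $c\ne0$ the solution $u=-ct$, $w=c$ has $P^*e^{x/c}=0$. Thus (2.1) does not bring us within the scope of Gromov's theorem.

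## 3. Approximation and the Cauchy problem

In this section and the next, $F$ is real analytic and the origin is a normal point. No minimum is involved.

Given $\xi$ satisfying (1.2) at the origin, take linear coordinates $z=(t,x)$, $x\in\mathbf R^{n-1}$, in which $\xi=dt$. Number the unknowns so that $y=(u,w)$, where $u$ has $m$ components and $\partial F/\partial(\partial_t^du)$ is invertible at $j^d\bar y(0)$. Let $R$ be any column of $p$ differential operators with smooth coefficients such that $PR=0$ near the origin. Let $r$ bound the orders of $R$ and $S$, and put

$$\gamma=r+2d,\qquad L=k+2\gamma+1,\qquad N=3L,\qquad M=2N+d. \tag{3.1}$$

For small $b>0$ let $\rho(x)=b^2-x\cdot x$. For $|\tau|\le1$ let $\Sigma_\tau$ be the real surface $t=\tau\rho(x)$, $\rho(x)>0$. If $a=(t_a,x_a)\in\Sigma_\tau$ and $0<\varepsilon\le1$, put

$$h=\varepsilon\rho(x_a),\qquad D(a,\varepsilon)=\{(t,x)\in\mathbf C^n:\ |t-\tau\rho(x)|<h,\ \ |x-x_a|_\infty<h\}.$$

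Let $U(\tau,\varepsilon)$ be the union of these sets over $a\in\Sigma_\tau$. Note that $h\le b^2$. For small $b$ we have $|z-a|_\infty\le2h$ and $|\rho(x)/\rho(x_a)-1|\le1/10$ on $D(a,\varepsilon)$. Hence, if $a'\in\Sigma_{\tau'}$ has the same $x$-coordinate as $a$,

$$D(a',\varepsilon/4)\subset D(a,\varepsilon)\quad\text{when }|\tau'-\tau|\le\varepsilon/4. \tag{3.2}$$

Constants in estimates $O(h^\nu)$ will be independent of $b,\tau,a,\varepsilon$. We keep the same $h$ when $D(a,\varepsilon)$ is reduced by a fixed factor. After such a reduction each differentiation costs a factor $h^{-1}$, by Cauchy's inequalities. All the functions constructed are real at real points.

Choose a real polynomial multiple $K(\zeta)$ of $e^{-\zeta\cdot\zeta}$ whose integral over $\mathbf R^n$ is 1 and whose moments of orders $1,\dots,M-1$ vanish. For $f\in C_c^\infty(\mathbf R^n)$ define

$$f^\varepsilon(z)=s^{-n}\int_{\mathbf R^n}K\Big(\frac{z-\zeta}{s}\Big)f(\zeta)\,d\zeta,\qquad s=\varepsilon\rho(x). \tag{3.3}$$

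This is holomorphic where $\rho\neq0$. Apply (3.3) to $\bar y$ and to the coefficients of $S$ and $R$, after cutting them off away from the origin, and call the results $Y=\bar y^\varepsilon$, $S^\varepsilon$, $R^\varepsilon$. Let $T_af$ be the Taylor polynomial of $f$ at $a$, of degree $M-1$.

**LEMMA 3.1.** *On $D(a,\varepsilon)$ we have $f^\varepsilon-T_af=O(h^M)$. On $D(a,3\varepsilon/4)$ the function $F[Y]$ and the coefficients of $P_YS^\varepsilon-I$ and $P_YR^\varepsilon$ are $O(h^{2N})$.*

For real $z$ and $s>0$ the integral (3.3) reproduces polynomials of degree less than $M$. By analytic continuation it does so for complex $z$ and $|\arg s|<\pi/4$. On $D(a,\varepsilon)$ the kernel is bounded by $Ch^{-n}\exp(-|\zeta-a|^2/4h^2)$, and $|f(\zeta)-T_af(\zeta)|\le C|\zeta-a|^M$. The first assertion follows.

Each quantity in the second assertion is a fixed holomorphic function of the $d$-jets of finitely many functions $f^\varepsilon$. Replacing every $f^\varepsilon$ by $T_af$ changes it by $O(h^{M-d})$. The result is holomorphic and uniformly bounded on a ball of fixed radius about $a$. Its derivatives of order less than $M-d=2N$ vanish at $a$, because $F[\bar y]=0$, $PS=I$ and $PR=0$. It is therefore $O(h^{2N})$.

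We next correct an approximate solution. In the coordinates $t'=t-\tau\rho(x)$ and $x$, the implicit function theorem puts (1.1) into the form

$$\partial_{t'}^du=\Phi_\tau, \tag{3.4}$$

where $\Phi_\tau$ is a holomorphic function of $z$ and the other derivatives of order at most $d$. Since $dt'=dt+2\tau\,x\cdot dx$, this holds on a complex neighborhood of $j^d\bar y(0)$ with bounds independent of $b$ and $\tau$. We consider only solutions whose jets lie in that neighborhood. The *Cauchy data* of $u$ are its derivatives $\partial_{t'}^iu$, $i<d$, on $t'=0$.

**LEMMA 3.2.** *There are constants $\kappa\in(0,1)$, $\eta_0>0$ and $C$ with the following property. Suppose that $\tilde y=(\tilde u,\tilde w)$ and $\varphi$ are holomorphic on $D(a,\varepsilon)$, that $j^d\tilde y$ is within $\eta_0$ of $j^d\bar y(0)$, and that*

$$|F[\tilde y]|\le\eta,\qquad|\varphi|\le h^d\eta,\qquad 0<\eta\le\eta_0.$$

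*Then on $D(a,\kappa\varepsilon)$ there is a unique holomorphic solution $(u,\tilde w)$ of (1.1) for which $u$ has the Cauchy data of $\tilde u+\varphi$. It satisfies $|u-\tilde u|\le Ch^d\eta$.*

Substitute $u=\tilde u+h^dV(t'/h,(x-x_a)/h)$ in (3.4). This gives a system for $V$ in Kovalevskaya form. Its right side is the sum of a source of size $O(\eta)$ and a term which vanishes when $V=0$ and is holomorphic and uniformly bounded on a fixed polydisc. The Cauchy data of $V$ are $O(\eta)$.

Multiply the source and the data by a complex parameter of modulus at most $\eta_0/\eta$. If $\eta_0$ is small, the majorant proof of the Cauchy–Kovalevskaya theorem gives a uniformly bounded solution on a fixed polydisc. This solution is holomorphic in the parameter and vanishes with it. Schwarz's lemma gives $V=O(\eta)$, as asserted.

Two consequences will be used. First, if $\tilde y$ and $\varphi$ are given on all of $U(\tau,\varepsilon)$, the local solutions fit together on $U(\tau,\kappa\varepsilon)$, since their expansions in $t'$ coincide. Second, if two solutions have the same Cauchy data for $u$, and their $w$-components agree to order $k$ on $t'=0$, then the solutions agree to order $k$ there. This follows by differentiating (3.4).

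## 4. Construction of admissible functions

Given $|\tau|\le1/2$ and $\varepsilon\le1$, put

$$\tau'=\tau\pm\kappa\varepsilon/8,\qquad\varepsilon'=\kappa^2\varepsilon/8. \tag{4.1}$$

Call a holomorphic solution $y$ on $U(\tau,\varepsilon)$ *close* if $|y-T_a\bar y|\le h^N$ on each $D(a,\varepsilon)$, $a\in\Sigma_\tau$.

**LEMMA 4.1.** *Let $\tilde y$ be holomorphic on $U(\tau,\varepsilon/2)$ and agree with $Y=\bar y^\varepsilon$ to order $k$ on $t=\tau'\rho$. Suppose that the derivatives of $\tilde y-Y$ of order at most $d$ are $O(h)$, and that $F[\tilde y]=O(h^{N+1})$. If $b$ is sufficiently small, there exist:*

*(a) a solution $y=\tilde y+O(h^{N+1})$ on $U(\tau,\kappa\varepsilon/2)$, with the same $w$-component as $\tilde y$ and the same Cauchy data on $t=\tau\rho$;*

*(b) a close solution $y^+$ on $U(\tau',\varepsilon')$ which agrees with $y$ to order $k$ on $\Sigma_{\tau'}$.*

Lemma 3.2 with $\varphi=0$ gives $y=(u,\tilde w)$, with $u-\tilde u=O(h^{N+1+d})$. By (3.2), $D(a',\kappa\varepsilon/8)\subset D(a,\kappa\varepsilon/2)$. Apply Lemma 3.2 again on $D(a',\kappa\varepsilon/8)$, now with $Y$ as the approximate solution and with $\varphi=u-\tilde u$.

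The resulting solution $y^+$ has the Cauchy data of $y$ on $t=\tau'\rho$, and the two $w$-components agree there to order $k$. Hence so do the solutions. Moreover $|y^+-T_{a'}\bar y|\le Ch^{N+1}$ by Lemmas 3.1 and 3.2. Since $h\le b^2$, this is at most $(\kappa^2h/8)^N$ for small $b$. Thus $y^+$ is close.

Put $\tau_0=\kappa/8$, and define

$$\chi_b=(\tau_0^2\rho^2-t^2)^L\ \text{ where }|t|\le\tau_0\rho,\qquad\chi_b=0\ \text{ elsewhere.}$$

This function is of class $C^{L-1}$, and

$$\chi_b(t,x)=b^{4L}\chi_1(t/b^2,x/b). \tag{4.2}$$

**THEOREM 4.1.** *Let $F$ be analytic, let the origin be normal, and let the coordinates and $R$ be as in Section 3. For all small $b$ there is an admissible function $y_b$, equal to $\bar y$ outside the lens $|t|\le\rho(x)$, such that*

$$\|y_b-\bar y-R\chi_b\|_{C^k}\le Cb^{4L+2}. \tag{4.3}$$

*The middle layer.* Take $\tau=0$, $\varepsilon=1$, and

$$\tilde y=Y+R^\varepsilon\big[(\tau_0^2\rho^2-t^2)^L\big].$$

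The derivatives of $\tilde y-Y$ of order at most $d$ are $O(h^{2L-\gamma})$. By Lemma 3.1 and Taylor's formula,

$$F[\tilde y]=O(h^{2N})+O(h^{4L-2\gamma})=O(h^{N+1}).$$

Since $L>k+r$, the function $\tilde y$ agrees with $Y$ to order $k$ on both surfaces $t=\pm\tau_0\rho$. Lemma 4.1 therefore applies with either sign. We take its solution $y$ as $y_b$ between these surfaces. We also obtain close solutions on $U(\pm\tau_0,\varepsilon_0)$, where $\varepsilon_0=\kappa^2/8$. We shall continue upward; the downward continuation is the same with the other sign in (4.1).

*The outer layers.* Define $\tau_{j+1},\varepsilon_{j+1}$ from $\tau_j,\varepsilon_j$ by (4.1). The $\tau_j$ increase to a limit $\tau_\infty\le1/7$. Suppose that a close solution $y_j$ on $U(\tau_j,\varepsilon_j)$ has been found, and take $\varepsilon=\varepsilon_j$. Then $e=y_j-Y$ is $O(h^N)$. Since $F[y_j]=0$, Lemma 3.1 gives

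$$P_Ye=O(h^{2N-2d}). \tag{4.4}$$

Let $\Theta$ be the polynomial with $\Theta(0)=0$ and $\Theta(1)=1$ whose derivative is a multiple of $s^L(1-s)^L$. The function

$$\theta=\Theta\Big(\frac{t-\tau_j\rho}{(\tau_{j+1}-\tau_j)\rho}\Big)$$

is holomorphic and uniformly bounded on $U(\tau_j,\varepsilon)$. Put

$$\tilde y=Y+(1-\theta)e+S^\varepsilon[P_Y,\theta]e.$$

Every term of the commutator contains a derivative of $\theta$. Hence $\tilde y$ agrees to order $k$ with $y_j$ on $t=\tau_j\rho$, and with $Y$ on $t=\tau_{j+1}\rho$. On $U(\tau_j,\varepsilon/2)$ the derivatives of $\tilde y-Y$ of order at most $d$ are $O(h^{N-\gamma})$, and

$$P_Y(\tilde y-Y)=(1-\theta)P_Ye+(P_YS^\varepsilon-I)[P_Y,\theta]e.$$

By (4.4) and Lemma 3.1,

$$F[\tilde y]=O(h^{2N-2\gamma})=O(h^{N+1}).$$

Lemma 4.1 now gives a solution, which we take as $y_b$ between $\Sigma_{\tau_j}$ and $\Sigma_{\tau_{j+1}}$, and also the next close solution $y_{j+1}$. The constants do not depend on $j$, so one restriction on $b$ serves at every step. On $\Sigma_{\tau_j}$ both adjoining pieces of $y_b$ agree with $y_j$ to order $k$. Thus $y_b$ is a $C^k$ solution in the open lens $|t|<\tau_\infty\rho$.

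*The estimate.* A real point of any layer lies in $D(a,\kappa\varepsilon/4)$ for the corresponding $a$ and $\varepsilon$. By Cauchy's inequalities and Lemma 3.1, at that point

$$\partial^\alpha(y_b-\bar y-R\chi_b)=O(h^{N-\gamma-k})=O(h^{2L+1}),\qquad|\alpha|\le k.$$

Now $h\le b^2$. Also $h$ tends to zero at the boundary of the open lens, since there either $\rho\to0$ or $j\to\infty$. The difference therefore extends by zero to a $C^k$ function satisfying (4.3). This proves the theorem.

## 5. The multiplier rule

**THEOREM 5.1.** *Let $F$ be analytic, and let $\bar y$ be a minimizing function of class $C^\infty$ satisfying the rank condition. On the open set of normal points there is a unique $\lambda$ such that $E+P^*\lambda=0$, and it is of class $C^\infty$.*

Place the origin at a normal point. For a constant $c\in\mathbf R^p$ apply Theorem 4.1 with $R=(I-SP)c$. By (4.2) and (4.3), $y_b\to\bar y$ in $C^k$, and

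$$\|y_b-\bar y\|_{C^d}^2=O(b^{8L-4\gamma})=O(b^{4L+2}).$$

The lens has volume $O(b^{n+1})$. Taylor's formula and integration by parts give

$$0\le G(y_b)=\int(R^*E)\chi_b\,dz+O(b^{4L+n+3})=b^{4L+n+1}\Big((R^*E)(0)\int\chi_1\,dz+o(1)\Big).$$

Thus $c\cdot(E-P^*S^*E)\ge0$ at the origin for every $c$. It follows that $\lambda=-S^*E$ satisfies $E+P^*\lambda=0$ wherever $S$ is defined. The identity $S^*P^*=I$ gives uniqueness, so the local multipliers fit together.

Combining this with Lemma 2.1, we obtain the following.

**COROLLARY 5.1.** *Under the hypotheses of Theorem 5.1, at each point of a dense open subset of $\Omega$ the equation (1.3) has a solution $(l,\lambda)\ne(0,0)$ in which $\lambda$ is a formal power series.*

The same comparison functions yield the condition of Clebsch.

**THEOREM 5.2.** *Under the hypotheses of Theorem 5.1, put $H=g+\lambda\cdot F$. If $z$ is normal, $\sigma(z,\xi)$ has rank $m$, and $\sigma(z,\xi)\eta=0$, then at $j^d\bar y(z)$*

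$$\sum_{|\alpha|=|\alpha'|=d}H_{y_\alpha y_{\alpha'}}(\eta,\eta)\,\xi^{\alpha+\alpha'}\ge0. \tag{5.1}$$

Take $z=0$, $\xi=dt$ and $\eta\neq0$. Split $P=(P_u,P_w)$ and $\eta=(\eta_u,\eta_w)$ as in Section 3, and let $J=2\operatorname{ord}S+2d$. The coefficient of $\partial_t^d$ in $P_u$ is invertible. By division with respect to $\partial_t$ we find a column $A$, of order at most $J$, such that

$$B=P_uA+P_w\eta_w\partial_t^J$$

has degree less than $d$ in $\partial_t$. The total order of $B$ is at most $J+d$. The operator $R=(A,\eta_w\partial_t^J)-SB$ satisfies $PR=0$.

Give $\partial_t$ weight 2 and $\partial_x$ weight 1. Then $SB$ has weight at most $2\operatorname{ord}S+J+2d-1<2J$. So $R$ is $\eta(z)\partial_t^J$ plus terms of lower weight. Here $\eta(z)$ lies in the kernel of $\sigma(z,dt)$ and has $w$-component $\eta_w$, whence $\eta(0)=\eta$.

Put $\beta=b^{4L-2J-2d}$, which tends to zero with $b$. By (4.2) and (4.3),

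$$\partial_t^d(y_b-\bar y)=\eta\,\partial_t^{J+d}\chi_b+O(b\beta),$$

and all other derivatives of $y_b-\bar y$ of order at most $d$ are $O(b\beta)$. The first variation of $\int H$ vanishes by Theorem 5.1. If $\mathcal A$ is the left side of (5.1), it follows that

$$0\le G(y_b)=\int(H[y_b]-H[\bar y])\,dz=\tfrac12\beta^2b^{n+1}\Big(\mathcal A\int(\partial_t^{J+d}\chi_1)^2dz+o(1)\Big).$$

Hence $\mathcal A\ge0$.

## 6. Double integrals

Let $n=2$. We shall replace the formal series of Corollary 5.1 by functions. For this we need to know that a linear equation in two variables is locally solvable at generic points, whatever the multiplicity of its characteristics.

Fix a nonempty open set $\omega_0$. Let $\mathfrak U$ be a maximal family of nonempty open subsets of $\omega_0$ which is closed under finite intersections. An open subset of $\omega_0$ which meets every member is itself a member. Let $\mathbf K$ be the ring of real $C^\infty$ functions defined on members of $\mathfrak U$, two functions being identified if they agree on a member. Each such function is positive, negative or zero throughout some member. Thus $\mathbf K$ is a field, and any finite list of identities in $\mathbf K$ holds on one member.

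The field $\mathbf K(i)$ is algebraically closed. Indeed, an irreducible polynomial has nonvanishing discriminant on a member. Choose there a maximal disjoint family of discs on each of which it has a smooth root. Their union is dense in that member, and so belongs to $\mathfrak U$.

Let $\Psi$ be the ring of formal symbols $\sum_{j\ge0}a_j\xi^{(j_0-j)/\nu}$, with $a_j\in\mathbf K(i)$ and integers $j_0$ and $\nu\ge1$. The product is

$$a\circ c=\sum_j\frac1{j!}\,\partial_\xi^ja\,(-i\partial_x)^jc,$$

and $\partial_x$ is identified with $i\xi$. The order of a symbol is its highest exponent. A monic $Q\in\Psi[\partial_t]$ of degree $\mu$ is *Kovalevskian* if the coefficient of $\partial_t^j$ has order at most $\mu-j$. It is *simple* if

$$Q=X^\mu+\sum_{j<\mu}c_jX^j,\qquad X=\partial_t-a,\qquad\operatorname{ord}a\le1, \tag{6.1}$$

with every $c_j$ of order at most 0. The next lemma follows the method of Newton and Puiseux; related normal forms appear in [15].

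**LEMMA 6.1.** *A Kovalevskian operator is a product of simple operators.*

Take for $-\mu a$ the coefficient of $\partial_t^{\mu-1}$. Then $Q$ has the form (6.1) with $c_{\mu-1}=0$ and $\operatorname{ord}c_j\le\mu-j$. Let $s=\max_j\operatorname{ord}c_j/(\mu-j)$, so that $s\le1$. If $s\le0$, then $Q$ is simple.

Otherwise give $X$ weight $s$ and $\xi$ weight 1. Since $\operatorname{ord}[X,c]\le\operatorname{ord}c$, the parts of highest weight multiply commutatively. That of $Q$ is $\xi^{\mu s}\pi(X\xi^{-s})$, where $\pi$ is a monic polynomial whose roots have sum zero and are not all zero. Hence $\pi=\pi_1\pi_2$, with coprime monic factors of positive degrees $\mu_1,\mu_2$.

Start with $Q_i=\xi^{\mu_is}\pi_i(X\xi^{-s})$, writing the powers of $X$ on the right. Every polynomial of degree less than $\mu$ has the form $r_1\pi_2+\pi_1r_2$ with $\deg r_i<\mu_i$. So the highest part of $Q-Q_1Q_2$ can be removed by adding terms of lower weight to $Q_1$ and $Q_2$. All weights have a common denominator, and repetition of this step converges to a factorization $Q=Q_1Q_2$. The factors are Kovalevskian because $s\le1$. Induction on $\mu$ completes the proof.

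Write $\mathcal D=\mathbf K[\partial_t,\partial_x]$.

**LEMMA 6.2.** *For each nonzero $q\in\mathcal D$ there is an $\omega\in\mathfrak U$ with the following property. Given $z\in\omega$ and an integer $k_1\ge\operatorname{ord}q$, there are a neighborhood $V$ of $z$ and constants $k_2,C$ such that, for every real $f\in C_c^\infty(V)$, the equation $q\varphi=f$ has a solution on $V$ with $\|\varphi\|_{C^{k_1}}\le C\|f\|_{C^{k_2}}$.*

After a real linear change of variables and division by a coefficient, $q$ is Kovalevskian. We may suppose that its degree $\mu$ is positive. Factor it as $Q_1\cdots Q_\ell$ by Lemma 6.1. Truncate the symbols $a,c_j$ of the factors at so low an order that the coefficients of $q-Q_1\cdots Q_\ell$ have order at most $-\mu$. Choose $\omega$ so that the finitely many identities expressing this hold on $\omega$, and so that the real part of each remaining coefficient is positive, negative or zero throughout $\omega$.

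Let $z=(t_0,x_0)\in\omega$, and let $\mathcal J$ be a short closed interval about $t_0$. Multiply the truncated symbols by nonnegative cutoffs $\chi(x)\psi(\xi)$. Here $\chi$ has small support and equals 1 near $x_0$, while $\psi=0$ for $\xi\le1/2$ and $\psi=1$ for $\xi\ge1$. The $X$ and $Q_i$ now denote actual pseudodifferential operators on $\mathcal J\times\mathbf R$. The real part of each symbol $a$ is bounded either above or below.

We use the following theorem [11, Theorem 23.1.2]. If $a$ is a symbol of order one, smooth in $t$, with real part bounded above, then the forward Cauchy problem for $\partial_t-a(t,x,D_x)$ is well posed in every Sobolev space $H^s(\mathbf R)$, with right sides in $L^1(\mathcal J;H^s)$. Starting from the appropriate end of $\mathcal J$, we obtain for each $X$ a right inverse on $\mathcal X_s=C(\mathcal J;H^s)$ of norm $O(|\mathcal J|)$.

The equation $Q_1\cdots Q_\ell\,\phi=f$ is a first order system for the $\mu$ unknowns $X_i^jQ_{i+1}\cdots Q_\ell\,\phi$, $0\le j<\deg Q_i$. It has the $X_i$ on the diagonal and couplings of order zero. For short $\mathcal J$ a Neumann series solves it, linearly in $f$. Expressing the $t$-derivatives of $\phi$ through these unknowns, we find

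$$\|\partial_t^j\phi\|_{\mathcal X_{s-\mu}}\le C|\mathcal J|\,\|f\|_{\mathcal X_s},\qquad j<\mu. \tag{6.2}$$

Let $\Pi$ be a Fourier multiplier in $x$, with smooth real symbol, such that $\Pi(\xi)+\Pi(-\xi)=1$ and $\Pi(\xi)=0$ for $\xi\le-1$. Then $2\operatorname{Re}\Pi f=f$ for real $f$. Let $\chi_0(x)$ be a real cutoff, equal to 1 near $x_0$, with $\chi=1$ near its support. By the symbolic calculus,

$$\chi_0\,(q\Pi-\Pi Q_1\cdots Q_\ell)=\sum_{j<\mu}W_j\partial_t^j,\qquad\operatorname{ord}W_j\le-\mu.$$

For real $f$ put $Tf=2\operatorname{Re}\Pi\phi$. Then $\chi_0qTf=\chi_0f+Wf$, where $W$ has norm $O(|\mathcal J|)$ on $\mathcal X_s$ by (6.2). For short $\mathcal J$, the function $\varphi=T(I+W)^{-1}f$ satisfies $q\varphi=f$ where $\chi_0=1$. Its $t$-derivatives of order less than $\mu$ are bounded by (6.2), and the equation determines the others. Taking $s$ large gives the required estimate.

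**THEOREM 6.1.** *Let $n=2$, let $F$ be analytic, and let $\bar y$ be a minimizing function of class $C^\infty$ satisfying the rank condition. Then every point of a dense open subset of $\Omega$ has a neighborhood on which the multiplier rule holds.*

By Theorem 5.1 it suffices to consider a nonempty open set $\omega_0$ without normal points, and to find on some nonempty open subset a nowhere vanishing $C^k$ solution of $P^*\lambda=0$. After shrinking $\omega_0$ we may suppose that the coefficient of $\partial_t^d$ in $P_u$ is invertible there.

Consider the left $\mathcal D$-module $\mathcal N=\mathcal D^{1\times m}/\mathcal D^{1\times p}P^*$. It is not zero, since otherwise $P^*$ would have a left inverse on a member of $\mathfrak U$. The rows of $P_u^*$ can be solved for $\partial_t^d$, so $\mathcal N$ is finitely generated over the principal ideal domain $\mathbf K[\partial_x]$. Over that ring its torsion part $\mathcal N_0$ has finite dimension over $\mathbf K$, and $\mathcal N/\mathcal N_0$ is free [13, Chapter 3]. Moreover $\mathcal N_0$ is stable under $\partial_t$, because $av=0$ implies $a\partial_tv=-[\partial_t,a]v$.

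Consequently $\mathcal N$ has a nonzero quotient presented by an operator $\mathcal L$ of one of two kinds.

(i) If $\mathcal N=\mathcal N_0$, a basis over $\mathbf K$ presents $\mathcal N$ by a completely integrable system $\mathcal L=(\partial_t-A_1,\ \partial_x-A_2)$, with matrices $A_1,A_2$ over $\mathbf K$.

(ii) Otherwise a basis over $\mathbf K[\partial_x]$ presents $\mathcal N/\mathcal N_0$ by a square system $\mathcal L=\partial_t-A$, with a matrix $A$ over $\mathbf K[\partial_x]$.

In either case the quotient map gives matrices of operators such that, on a member of $\mathfrak U$,

$$P^*B=C\mathcal L,\qquad B'B=I+C'\mathcal L.$$

If $v$ is a nonzero, sufficiently differentiable solution of $\mathcal Lv=0$ on an open subset of that member, then $\lambda=Bv$ satisfies $P^*\lambda=0$ and $B'\lambda=v$. So $\lambda$ is not identically zero, and it remains only to find $v$. In case (i) the theorem of Frobenius supplies it.

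In case (ii), comparison of degrees in $\partial_t$ shows that $\mathcal L$ annihilates no nonzero column over $\mathcal D$. It is therefore invertible over the skew field of fractions of the Noetherian domain $\mathcal D$. Clearing denominators gives $\mathcal L\mathcal L'=qI$ with $q\ne0$. Choose $z$ in a member of $\mathfrak U$ on which all these identities and Lemma 6.2 apply.

Solving $\partial_tv=Av$ in powers of $t-t_0$ and using Borel's theorem, we find a smooth $v_0$ such that $v_0(z)\neq0$ and $\mathcal Lv_0$ vanishes to infinite order at $z$. Multiplication by cutoffs with shrinking supports gives functions $f$ which equal $\mathcal Lv_0$ near $z$ and are arbitrarily small in $C^{k_2}$. Solve $q\varphi=f$ componentwise by Lemma 6.2, with $k_1$ large. Then $v=v_0-\mathcal L'\varphi$ satisfies $\mathcal Lv=0$ near $z$, and $v(z)\ne0$ if $f$ is small enough. This proves the theorem.

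This argument cannot be extended to three variables. Let $\mathcal L$ now be Lewy's operator, and choose a smooth $c_0$ for which $\mathcal Lf=c_0$ has no solution on any open set [10, Chapter VI]. Consider the side condition $\mathcal Lv=cv$, with complex unknowns $v,c$, at the solution $(0,c_0)$. The equation $P^*\lambda=0$ reads $\mathcal L\lambda+c_0\lambda=0$. It has formal solutions everywhere, but no nonzero $C^1$ solution, since locally $-\log\lambda$ would solve Lewy's equation. Whether the multiplier rule itself can fail on every open set for analytic $F$ when $n\ge3$ is left open.

## 7. Side conditions which are not analytic

We now show that the analyticity of $F$ cannot be dropped from Theorem 5.1, Corollary 5.1 or Theorem 6.1.

**THEOREM 7.1.** *For each $n\ge2$ there is a problem on a ball, with $d=1$, $m=2$ and $p=5$, having the following properties.*

*(a) $F$ is of class $C^\infty$ and satisfies the rank condition at every jet, and $g$ is a strictly convex quadratic polynomial in $y$ and its first derivatives.*

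*(b) The solution $\bar y=0$ is normal at every point, and $G(y)>0$ for every other admissible function of class $C^1$.*

*(c) On every nonempty open set, (1.3) has only the solution $l=0$, $\lambda=0$, even among distributions. The same is true of formal power series at every point.*

The construction uses sharply peaked solutions of an adjoint equation, as in the nonsolvability theorems of Hörmander [10] and Mizohata [16].

Let $t,x$ be two of the independent variables. The unknowns are two complex functions $u,v$ and a real function $w$. For $j\ge1$ put

$$\omega=4^j,\qquad\delta=e^{-\omega},\qquad\Lambda=\omega\delta^{-2},\qquad Z=x-i\delta\omega^{-1}\cos\omega t,$$

$$\mu_j=\exp\big[\Lambda(iZ+\delta\omega^{-1}\cos\omega Z)\big],\qquad\nu_j=\partial_x\mu_j=\Lambda(i-\delta\sin\omega Z)\mu_j.$$

Since $|\delta\sin\omega Z|\le1/2$, we may define

$$\alpha_j=-i\delta\sin\omega t,\qquad\beta_j=\mu_j/\nu_j,\qquad f_j=e^{-1/(2\delta)}\,\overline{\nu_j}/|\nu_j|.$$

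For each $s$ the $C^s$ norms of these three functions are respectively

$$O(\delta\omega^s),\qquad O(\omega^s/\Lambda),\qquad O\big((\Lambda\omega)^se^{-1/(2\delta)}\big).$$

All three decrease faster than any power of $2^{-j}$.

Let $\psi(s)$ be a smooth function, supported in $1<|s|<2$ and equal to 1 for $5/4\le|s|\le7/4$. We take as side conditions the real and imaginary parts of

$$u_t+v+\sum_{j\ge1}\psi(2^jw)\,(\alpha_ju_x+\beta_jv_x-f_j)=0. \tag{7.1}$$

By the estimates above, the sum is a $C^\infty$ function which vanishes to infinite order at $w=0$. The term $u_t$ gives the rank condition. As integrand we take

$$g=w+|y|^2+|Dy|^2.$$

At $\bar y=0$ we have $P(u,v,w)=u_t+v$, so $S\varphi=(0,\varphi,0)$ satisfies (2.1). Also $E=(0,0,1)$, and

$$lE+P^*\lambda=(-\lambda_t,\ \lambda,\ l).$$

This proves (a), (c) and the normality in (b). The rest of (b) will follow once we show that $w=0$ for every admissible function.

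Suppose that $w\not\equiv0$. Since $w$ has compact support, $|w|$ takes the value $\frac32\,2^{-j}$ for every large $j$. Since $w$ is Lipschitz, $\psi(2^jw)=1$ on a ball of radius $c\,2^{-j}$, with $c>0$ independent of $j$. The other terms of the sum vanish on this ball. For large $j$ the ball contains a square $\mathcal Q$, parallel to the $(t,x)$-plane, whose side is $2\pi/\omega$ and at whose center $\omega t$ and $\omega x$ are multiples of $2\pi$.

The operator $\partial_t+\alpha_j\partial_x$ annihilates $Z$, and hence also $\nu_j$. Multiplying (7.1) by $\nu_j$, we obtain on $\mathcal Q$

$$\partial_t(\nu_ju)+\partial_x(\alpha_j\nu_ju+\mu_jv)=e^{-1/(2\delta)}|\nu_j|. \tag{7.2}$$

Now $|\nu_j|$ lies between $\frac12\Lambda|\mu_j|$ and $2\Lambda|\mu_j|$, and

$$\log|\mu_j|=\delta^{-1}\big[\cos\omega t+\cos\omega x\,\cosh(\delta\cos\omega t)\big].$$

On the boundary of $\mathcal Q$ this is at most $\delta^{-1}(\cosh\delta-1)\le1$. On the concentric square of one third the side it is at least $1/\delta$. Integration of (7.2) over $\mathcal Q$ therefore gives

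$$e^{1/(2\delta)}\le C\omega\,\sup(|u|+|v|),$$

with an absolute constant $C$. Since $1/\delta=e^{\omega}$, this is impossible for large $j$. Hence $w=0$, and the theorem is proved.
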